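# The Least Bias of Normalized Importance Sampling from Many Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized importance sampling estimates the return of a policy in an unknown POMDP by a weighted average of observed returns. We ask how much bias this form forces when every trial may use a different policy. Suppose the sampling policies together give each history at least $k$ times its probability under the target policy. If the estimator consults only the probabilities of the actions that were taken, the least worst-case bias is $\Theta(1/k)$, which Shelton's estimator attains. If it also consults actions that were not taken, and the policies are fixed in advance, the least bias is $e^{-\Theta(k)}$. An explicit correction attains this rate while moving Shelton's estimate by only $O(1/k)$. If the policies are chosen adaptively, the least bias is $k^{-2}$, up to a factor of $\log k$. None of the bounds depends on the horizon, the number of trials, or the size of the POMDP.

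## 1 Introduction

An agent has run $n$ trials in a partially observable Markov decision process, possibly with a new policy each time, and wants the expected return of another policy. [Shelton, 2001] weights the trials against the mixture of all sampling policies, as in the balance heuristic of [Veach and Guibas, 1995], and divides by the total weight. The result is an average of observed returns. It stays within their range and shifts correctly when a constant is added to them, but it is biased. Shelton shows that the bias is harmless to the numerator of a comparison when the sampling policies coincide, and expects similar behavior in general. We ask how much of the bias is *necessary* when they differ.

The case of identically distributed samples is well understood. The usual normalized estimate has bias $O(1/n)$ [Agapiou et al., 2017]. For bounded weights, [Cardoso et al., 2022] make the bias exponentially small by iterated resampling. [Block and Polyanskiy, 2023] study the related problem of selecting one sample whose law is close to the target, and [Kurennoy et al., 2026] find its exact minimax error under a bound on the weights. All of these use repeated draws from one distribution. Work on several sampling policies [Agarwal et al., 2017, Kallus et al., 2021] concentrates on variance and does not require the estimate to be an average of observed returns.

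With one trial per policy, each trial may be the only one able to reach some part of the target distribution. The data then cannot be divided into batches that each estimate the return. We show that this obstacle defeats every method that only evaluates densities at the samples. We then get around it using a feature of POMDPs: the agent knows what each policy would have done at every step of every trial. To our knowledge, these are the first estimators of this form with worst-case bias $o(1/k)$ for arbitrary lists of policies, and the first lower bounds specific to that setting.

Section 2 constructs the estimators and section 3 states their properties. Section 4 describes three worlds that prove the lower bounds. The appendix derives the upper bounds.

## 2 Estimators

### 2.1 Notation

Observations and actions come from finite sets, trials last $T$ steps, and returns lie in $[0,1]$. A history $h=(x_1,a_1,\dots,x_T,a_T)$ omits the hidden states. We write $f$ for a prefix that is empty or ends in an action, and $g$ for one that ends in an observation. Thus $g_t=f_{t-1}x_t$ and $f_t=g_ta_t$.

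A policy gives each action a positive probability $\pi(a|g)$. This includes reactive policies and finite-state controllers with their memory summed out. The probability of a prefix factors as $W(\cdot)A(\cdot,\pi)$, where $A$ is the product of the action probabilities and $W$ is unknown and independent of $\pi$. We have

$$A(fx,\pi)=A(f,\pi),\quad \sum_aA(ga,\pi)=A(g,\pi),\quad W(ga)=W(g),\quad \sum_xW(fx)=W(f).$$

The law of the return given $h$ does not depend on the policy.

Trial $i$ uses policy $\pi^i$ and produces history $h^i$ and return $R^i$. The target $\pi$ has expected return $J$. The list of policies has **coverage** $k$ if

$$\sum_{j=1}^nA(h,\pi^j)\ge kA(h,\pi)\quad\text{for all }h.$$

For example, $k$ trials of the target have coverage $k$. We take $n\ge3$ and $2\le k\le n$. A list is **fixed** if it is chosen in advance. It is **adaptive** if each policy may depend on the earlier trials. In that case coverage must hold on every run, and the estimator sees the policies but not the rule that chose them.

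An estimator is **normalized** if it equals $\sum_i\lambda^iR^i$, where the weights are nonnegative, sum to one, and are computed from the histories and policies. It is **on-path** if it uses the data only through the returns and the probabilities that $\pi,\pi^1,\dots,\pi^n$ assign to the actions taken. Throughout, $C$ and $c$ denote positive absolute constants.

### 2.2 The Mixture Estimator

Until section 2.5 the list is fixed. For any prefix define

$$w(\cdot)=\frac{A(\cdot,\pi)}{\sum_lA(\cdot,\pi^l)},\qquad \alpha_j(\cdot)=\frac{A(\cdot,\pi^j)}{\sum_lA(\cdot,\pi^l)}.$$

Let $w^i=w(h^i)\le1/k$ and $Z=\sum_iw^i$. Shelton's estimators are $\hat J_U=\sum_iw^iR^i$ and $\hat J_N=\hat J_U/Z$. They satisfy $E\hat J_U=J$, $EZ=1$, and

$$\hat J_N-J=\sum_iw^i(R^i-J)+(1-Z)(\hat J_N-J).\tag{1}$$

Both the sum and $1-Z$ have mean zero and variance at most $1/k$. Hence $\|\hat J_N-J\|_2\le2/\sqrt k$. Applying Cauchy–Schwarz to the last term shows that the bias is at most $2/k$.

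### 2.3 Transfers Between Trials

We can write $\hat J_N=\hat J_U-(Z-1)\hat J_N$. The bias arises because the excess weight $Z-1$ is correlated with the baseline it multiplies. For identical policies, one can split $Z-1$ into the mean-zero pieces $w^i-1/n$ and give each a baseline that omits trial $i$ [Mickey, 1959]. For different policies this fails, because $Ew^i$ depends on the unknown world.

We split the excess among *pairs* of trials instead. Define

$$m_j(g)=\sum_a\pi^j(a|g)\,w(ga),\qquad \phi_j(h)=\sum_{t=1}^T\alpha_j(g_t)\,\big[w(g_ta_t)-m_j(g_t)\big].$$

Here $m_j$ is the next weight that policy $j$ would expect, so it involves the actions that were not taken. We think of $\phi_j(h^i)$ as weight transferred from trial $j$ to trial $i$.

**Lemma 1.** *For all $h$, $\sum_j\phi_j(h)=w(h)-1/n$. In every POMDP, $E\phi_j(h^i)=-E\phi_i(h^j)$.*

*Proof.* The definitions give $\sum_j\alpha_j(g)m_j(g)=w(g)$, so the first sum telescopes. For the second claim, averaging over the action at each step gives

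$$E\phi_j(h^i)=\sum_gW(g)\frac{A(g,\pi^i)A(g,\pi^j)}{\sum_lA(g,\pi^l)}\,\big[m_i(g)-m_j(g)\big],$$

which is antisymmetric in $i$ and $j$. ∎

The symmetry used here is that of bridge sampling [Meng and Wong, 1996], applied at every prefix.

### 2.4 Leaving Two Out

Let $\epsilon=e^{-k/200}$ and $v^i=w^i+\epsilon/n$. The added term keeps denominators away from zero. Define

$$b^{ij}=\frac{\sum_{l\notin\{i,j\}}v^lR^l}{\sum_{l\notin\{i,j\}}v^l},\qquad \hat J_S=\hat J_U-\sum_{i,j}\phi_j(h^i)\,b^{ij}.\tag{2}$$

The sum includes $i=j$. The baseline $b^{ij}=b^{ji}$ is independent of trials $i$ and $j$, so by lemma 1 the correction has mean zero. The same lemma shows that the weights in $\hat J_S=\sum_l\lambda^lR^l$ sum to $Z-(Z-1)=1$.

Some of these weights may be negative. Our normalized estimator for fixed lists is

$$\hat J_F=\frac{\sum_l(\lambda^l)_+R^l}{\sum_l(\lambda^l)_+}.$$

Given the action probabilities, both estimators take $O(n^2T)$ operations per available action.

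### 2.5 Adaptive Policies

In a learning algorithm, a trial cannot be left out, because it influenced the later policies. We use weight functions and baselines determined by earlier trials, as is common in adaptive experiments [Hadad et al., 2021].

The part of the target left uncovered after $i$ trials is

$$\rho_i(h)=\Big(A(h,\pi)-\frac1k\sum_{j\le i}A(h,\pi^j)\Big)_+.$$

Extend it to prefixes by the super-replication recursion $\rho_i(g)=\sum_a\rho_i(ga)$ and $\rho_i(f)=\max_x\rho_i(fx)$. Then $\rho_0=A(\cdot,\pi)$ and $\rho_n=0$. By backward induction,

$$\omega_i(\cdot)=\frac{\rho_{i-1}(\cdot)-\rho_i(\cdot)}{A(\cdot,\pi^i)}\in[0,1/k].$$

Let $\omega^i=\omega_i(h^i)$, $Z_i=\sum_{l\le i}\omega^l$, and $B_i=\sum_{l\le i}\omega^lR^l/Z_i$. If $Z_i=0$, put $B_i=R^1$.

The trials after a time $\tau$ can estimate how much weight the first $\tau$ trials should have received. Put $\eta_\tau(fx)=1-\rho_\tau(fx)/\rho_\tau(f)$, or zero if $\rho_\tau(f)=0$. With $f_t^j$ and $g_t^j$ denoting the prefixes of $h^j$, define

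$$K_\tau^j=\sum_{t=1}^T\omega_j(f^j_{t-1})\,\eta_\tau(g^j_t),\qquad D_\tau=Z_\tau-1+\rho_\tau(\emptyset)-\sum_{j>\tau}K_\tau^j.$$

Thus $D_\tau$ estimates the excess weight in the first $\tau$ trials, and $D_n=Z_n-1$.

Let $z_s=2^sC_0(\log k)/k$ for a large constant $C_0$, and let $S\ge0$ be the first index with $z_S\ge1/2$. For $s<S$, let $\tau_s$ be the first $i$ with $Z_i\ge z_s$, or $n$ if there is none. Let $\tau_S=n$, and set

$$\tilde J=\sum_i\omega^iR^i-D_{\tau_0}B_n-\sum_{s<S}(D_{\tau_{s+1}}-D_{\tau_s})B_{\tau_s}.\tag{3}$$

These weights also sum to one. The estimator $\hat J_A$ equals $\tilde J$ if they are all nonnegative, and equals $B_n$ otherwise.

## 3 Estimator Properties

**Theorem 1.** *For every POMDP and every fixed list with coverage $k$,*

$$E\hat J_S=J,\qquad |E\hat J_F-J|\le Ce^{-ck},\qquad \|\hat J_S-\hat J_N\|_2+\|\hat J_F-\hat J_N\|_2\le C/k.$$

**Theorem 2.** *For every POMDP and every adaptive list with coverage $k$,*

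$$|E\hat J_A-J|\le C(\log k)/k^2,\qquad \|\hat J_A-J\|_2\le C/\sqrt k.$$

**Theorem 3.** *For every even $k$, the following bounds hold for the worst case over POMDPs, targets, and lists with coverage $k$.*

*(a) For fixed lists, every normalized estimator has bias at least $4^{-k}$.*

*(b) For fixed lists, every normalized on-path estimator has bias at least $1/(12k)$. Every on-path estimator with values in $[0,1]$, linear in the returns or not, has bias at least $c/(k\log^3k)$.*

*(c) For adaptive lists, every normalized estimator has bias at least $1/(32k^2)$.*

The least worst-case bias of a normalized estimator is therefore as follows.

| List | Probabilities consulted | Least bias | Estimator |
|---|---|---|---|
| fixed | actions taken | $\Theta(1/k)$ | $\hat J_N$ |
| adaptive | all actions | $k^{-2}$, up to $\log k$ | $\hat J_A$ |
| fixed | all actions | $e^{-\Theta(k)}$ | $\hat J_F$ |

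The correction in theorem 1 is of smaller order than the usual sampling error $k^{-1/2}$, so it keeps the variance reduction that motivates normalization. Unbiasedness of $\hat J_S$ needs no coverage assumption and holds for any $\epsilon>0$. Its differences between two targets are therefore exactly unbiased, and they are unaffected by a shift of the returns.

The theorems also give sampling procedures. Draw one stored history according to the weights of $\hat J_F$. Taking the return to be the indicator of a set of histories shows that its law is within $Ce^{-ck}$ of the target law in total variation. Accuracy $\delta$ thus requires coverage $\Theta(\log(1/\delta))$, whereas on-path methods require $\Theta(1/\delta)$.

For fixed lists, the coverage assumption can be dropped. Let

$$\Delta_k=\sum_h\Big(p(h|\pi)-\frac1k\sum_jp(h|\pi^j)\Big)_+.$$

A stored history equals $h$ with probability at most $\sum_jp(h|\pi^j)$. So no selection rule comes closer to the target than $\Delta_1$, even if it knows the POMDP.

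**Corollary.** *For any fixed list and any $2\le k\le n$, there is a normalized estimator with bias at most $\Delta_k+Ce^{-ck}$ in every POMDP.*

*Proof.* Let $\bar\pi(a|g)=\sum_j\alpha_j(g)\pi^j(a|g)$. We build $\tilde w$ with $\min(w,1/k)\le\tilde w\le1/k$, starting from $\tilde w(\emptyset)=1/n$ and leaving it unchanged at observations. The $\bar\pi$-average of $\min(w(ga),1/k)$ is at most $\min(w(g),1/k)\le\tilde w(g)$. We can therefore choose values $\tilde w(ga)$ in the required ranges with average $\tilde w(g)$.

The policy $\tilde\pi(a|g)=\bar\pi(a|g)\tilde w(ga)/\tilde w(g)$ has mixture weight $\tilde w$, and hence coverage $k$. Its law is within $\Delta_k$ of that of $\pi$. Apply theorem 1 to $\tilde\pi$. ∎

## 4 Three Hard Worlds

This section proves theorem 3. For readability the policies have some zero probabilities. To make them positive, let every policy act uniformly for a whole trial with probability $\delta$. This preserves coverage and changes the bounds by an amount that vanishes with $\delta$.

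### 4.1 The "Coin" World

Let $T=1$, with two actions. Run the uniform policy $2k$ times, and let the target always take the first action. Only that action pays 1. With probability $4^{-k}$ all returns are zero, and so is any normalized estimate. Since $J=1$, this proves (a).

### 4.2 The "Subset" World

Let $T=1$, with $n=2k$ actions, and let $\pi^i$ always take action $i$. The observation is a set $x$ of $k$ actions, and the target is uniform on $x$. The coverage is $k$.

Call trial $i$ *active* if $i\in x^i$. An on-path estimator sees only the returns and which trials are active. Any activity probabilities that sum to $k$ arise from some distribution of $x$. This family of worlds is closed under relabeling, so averaging an estimator over permutations of the trials cannot increase its worst-case bias. We may assume the estimator is symmetric.

**Normalized estimators.** Make $k/2$ trials always active, $k$ trials active with probability $1/2$, and the rest never active. Pay 1 only on active trials of the second group, so that $J=1/2$. Their number $X$ is binomial with mean $k/2$ and variance $k/4$. By symmetry all active trials receive equal weight, so the estimate is at most

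$$\frac X{X+k/2}=\frac12+\frac{X-k/2}{2k}-\frac{(X-k/2)^2}{2k(X+k/2)}.$$

Since $X\le k$, its expectation is at most $1/2-1/(12k)$.

This bias can reverse a comparison. Pay $1/2-1/(12k)$ on inactive trials, which changes neither $J$ nor $\hat J_N$. The uniform policy then has return $1/2-1/(24k)$, and $\hat J_N$ estimates it without bias. In expectation, $\hat J_N$ prefers the worse policy.

**Bounded estimators.** Let inactive trials pay 0 and active trials pay 0 or 1. Each trial has three outcomes: inactive, active with return 0, and active with return 1. Let $F\in[0,1]$ be a symmetric estimator with bias at most $b$, where $0<b\le t_0=1/(400k)$. Put

$$\Phi(P)=E_{P^{\otimes2k}}F,\qquad P_t=\big(\tfrac12,\tfrac{1-t}2,\tfrac t2\big).$$

We expand a product of unequal laws around $P_t^{\otimes 2k}$, in the spirit of [Han and Niles-Weed, 2024]. Let $u$ have entries summing to zero, with $|u|\le P_t$ entrywise. Give $k$ trials the law $P_t+\sqrt s\,u$ and the others $P_t-\sqrt s\,u$. For $s\in[0,1]$ this is a world with $J=t$. The expected estimate is

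$$q(s)=\sum_{j=0}^k(-s)^j\binom kj\,E_{P_t^{\otimes2k}}\Big[F\prod_{i\le2j}\frac u{P_t}(o^i)\Big],$$

where $o^i$ is the outcome of trial $i$. The products over different sets of $2j$ trials are orthogonal and have norm at most one. By Bessel's inequality and symmetry, each coefficient of $q$ has magnitude at most $\binom kj\binom{2k}{2j}^{-1/2}\le1$.

Truncate $q-t$ at degree $L=\lceil\log_2(1/b)\rceil$. The result is bounded by $2b$ on $[0,1/2]$. Markov's inequality says that a polynomial of degree $L$ bounded by $M$ on an interval of length $\ell$ has derivative at most $2L^2M/\ell$ there. Hence $|q'(0)|\le8L^2b$, and

$$|\Phi''(P_t)[u,u]|=2(2k-1)|q'(0)|\le32kL^2b.\tag{4}$$

Let $e_0=(-1,1,0)$, $e_1=(-1,0,1)$, and $d=(e_1-e_0)/2=dP_t/dt$. Define $N_r(t)=\Phi'(P_t)[e_r]$. For $0<t\le2/3$, both directions $u=(e_0\pm td)/12$ are allowed. Polarizing (4) gives $|N_0'(t)|\le CkL^2b/t$.

At $t_0$, the score in direction $e_0$ has second moment at most $12k$, and $EF^2\le t_0+b$. So $|N_0(t_0)|\le\sqrt{12k(t_0+b)}<1/4$. The same argument applies to $N_1$ from the other end, using $1-F$. Integrating, on $[1/3,2/3]$ we have

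$$|N_0(t)|+|N_1(t)|\le\tfrac12+CkL^2b\log k.$$

On the other hand, $N_1-N_0=2\frac d{dt}\Phi(P_t)$ and $|\Phi(P_t)-t|\le b$. So $N_1-N_0\ge1$ somewhere in that interval. Therefore $kb\log^2(1/b)\log k\ge c$. This fails when $b$ is a small constant times $1/(k\log^3k)$, which completes (b).

### 4.3 The "Exchange" World

Let $T=2$. The first observation $x$ is uniform on $N$ values, with $N$ large and even. The first action lies in $\{1,\dots,k\}$. The second observation $y$ is a bit, equal to 0 unless the first action was 1. The second action is a bit. The target picks its first action uniformly. It then plays $y$ if that action was 1, and plays 0 otherwise.

Number the trials $0,\dots,k$. Trial 0 plays 1 and then 1. In the *plain* list, each trial $j\ge1$ plays $j$ and then 0. Given $j\ge2$ and a set $Q$ containing half the first observations, the *exchanged* list has policies 1 and $j$ swap first actions when $x\in Q$. All these lists have coverage $k$.

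Fix a normalized estimator with bias at most $b$. Let $\ell_i(y,y')$ be its weight on trial $i$ under the plain list when trials 0 and 1 see the bits $y$ and $y'$, averaged over independent uniform first observations.

First let $y$ always be 0, and pay 1 when the first action is not 1. Next let $y$ be a fair coin, and pay 1 when the first action is 1 and the second differs from $y$. These two worlds give

$$\sum_{j\ge2}\ell_j(0,0)\le1-\frac1k+b,\qquad \ell_0(0,1)+\ell_1(0,1)\le4b.$$

Because the weights sum to one,

$$\sum_{j\ge2}\big[\ell_j(0,1)-\ell_j(0,0)\big]\ge\frac1k-5b.\tag{5}$$

Now fix $j$, $Q$, and a bit $z$. After first action 1, let $y=0$ for $x\in Q$ and $y=z$ otherwise. Pay 1 when $x\in Q$ and the first action is $j$. Compare two rules: one always uses the plain list, and the other switches to the exchanged list when $x^0\in Q$. Both have bias at most $b$, so the values of $E[\hat J\,1\{x^0\in Q\}]$ under the two lists differ by at most $2b$.

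Under the exchanged list, only trial 1 can be paid, and only if $x^1\in Q$. When $x^0,x^1\in Q$, no trial observes $z$. This expectation is therefore the same for $z=0$ and $z=1$. Under the plain list, its two values consequently differ by at most $4b$.

Average those two values over a uniformly random $Q$. Up to $O(1/N)$ in total variation, the memberships of $x^0,x^1,x^j$ in $Q$ are independent fair coins, independent of the first observations. Up to the same error, the two averages are $\ell_j(0,0)/4$ and $[\ell_j(0,0)+\ell_j(0,1)]/8$. Hence

$$|\ell_j(0,1)-\ell_j(0,0)|\le32b+O(1/N).$$

Substituting into (5) and taking $N$ large gives $b\ge1/(32k^2)$, which proves (c).

## 5 Conclusion

For a fixed list of policies, normalization forces only an exponentially small bias. Removing the rest requires the probabilities of actions that the agent never took. Choosing the policies adaptively brings back a polynomial bias that no normalized estimator can avoid.

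We have not closed the factor of $\log k$ in the adaptive case, and its lower bound leaves open what can be done when the rule choosing the policies is known. The constants are not optimized and we report no experiments. Equation 2 also costs quadratic time in $n$ for each target, so a cheaper version would be useful inside a policy search.

## Appendix: Derivations

### A.1 The Transfers Are Small

Consider a fixed list. Write $\phi_{ij}=\phi_j(h^i)$, and define

$$S_j=\sum_{i\ne j}\phi_{ij},\qquad \sigma_j=\frac1k+|S_j|+\max_{i\ne j}|\phi_{ij}|.$$

Note that $\sigma_j$ is independent of trial $j$.

**Lemma 2.** *For every $j$, $E\exp(ck\sigma_j)\le C$.*

*Proof.* Draw a history from the mixture $\frac1n\sum_ip(\cdot|\pi^i)$. Let $E_{t-1}$ denote expectation given $g_t$. Then $\alpha_t=\alpha_j(f_t)$ and $u_t=kw(f_t)$ are martingales, with $\alpha_0=1/n$. Both lie in $[0,1]$, the second because $u_T\le1$. With $d_t=u_t-u_{t-1}$,

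$$X:=k\phi_j(h)=\sum_t\Big(\alpha_{t-1}d_t-E_{t-1}\big[(\alpha_t-\alpha_{t-1})d_t\big]\Big).\tag{6}$$

For $y=1,\frac12,\frac14,\dots$, say that step $t$ has level $y$ if $\max_{s<t}\alpha_s\in(y/2,y]$. Let $X_t^y$ be the sum of the terms of level $y$ through time $t$. Each such term has magnitude at most $3y$.

For $z\ge0$ and $|d|\le1$ we have $|z-1||d|\le2(\sqrt z-1)^2+d^2$. Taking $z=\alpha_t/\alpha_{t-1}$ shows that, at level $y$,

$$\big|E_{t-1}[(\alpha_t-\alpha_{t-1})d_t]\big|\le4\sqrt y\,\big(\sqrt{\alpha_{t-1}}-E_{t-1}\sqrt{\alpha_t}\big)+yE_{t-1}d_t^2.$$

The right side is nonnegative at every step. Its conditional expected sum after a stopping time $\tau$ with $\alpha_\tau\le y$ is at most $5y$. By Doob's inequality, the martingale part of $X^y_t-X^y_\tau$ has conditional expected maximum magnitude at most $2y$. If $\alpha_\tau>y$, no later step has level $y$. So from every stopping time, the conditional expectation of $\max_{t\ge\tau}|X_t^y-X_\tau^y|$ is at most $7y$.

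We now use the John–Nirenberg stopping argument [Garsia, 1973]. The process $X^y$ is zero until $\alpha$ exceeds $y/2$, which happens with probability at most $2/(ny)$. Each successive move of more than $14y$ then has conditional probability at most $1/2$ and overshoots by at most $3y$. Thus

$$P(|X_T^y|>17ys)\le\frac2{ny}\,2^{-s},\qquad s=0,1,2,\dots$$

For $r\ge2$ it follows that $\|X_T^y\|_r\le Cr\,y^{1-1/r}n^{-1/r}\le Cr\sqrt y\,n^{-1/r}$. Summing over levels gives

$$\sum_iE|k\phi_{ij}|^r=nE|X|^r\le(Cr)^r.$$

Let $\psi(x)=e^x-1-x$. By its power series, there is an absolute $\theta\in(0,1]$ with $\sum_iE\psi(\theta k|\phi_{ij}|)\le1$.

By lemma 1, $ES_j=1/n-Ew^j$, which has magnitude at most $1/k$. Independence and $e^x\le1+x+\psi(|x|)$ give $Ee^{\pm\theta kS_j}\le e^2$. Also $e^x\le2+2\psi(x)$ gives $E\exp(\theta k\max_i|\phi_{ij}|)\le4$. Cauchy–Schwarz finishes the proof. ∎

### A.2 Proof of Theorem 1

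Section 2.4 proved that $\hat J_S$ is unbiased. Define

$$V=\sum_lv^l=Z+\epsilon,\quad V_{ij}=\sum_{l\notin\{i,j\}}v^l,\quad \beta_l=\frac{v^l}V,\quad \gamma=\max_{i,j}\frac V{V_{ij}},\quad \bar\sigma=\sum_j\beta_j\sigma_j.$$

Fix $l$ and put $G_{ij}=1-1\{l\notin\{i,j\}\}V/V_{ij}$. Since $\sum_{i,j}\phi_{ij}=V-1-\epsilon$, equation 2 gives

$$\lambda^l=\beta_l(1+\epsilon+e_l)-\frac\epsilon n,\qquad e_l=\sum_{i,j}\phi_{ij}G_{ij}.\tag{7}$$

For $i\ne j$ let $H_{ij}=G_{ij}-G_{ii}-G_{jj}$. By lemma 1,

$$e_l=\sum_jG_{jj}\Big(w^j-\frac1n+S_j\Big)+\sum_{i\ne j}\phi_{ij}H_{ij}.$$

Here $G_{ll}=1$. For $j\ne l$ we have $|G_{jj}|\le\gamma\beta_j$ and $H_{jl}=H_{lj}=-G_{jj}$. For distinct $i,j\ne l$,

$$|H_{ij}|=\int_0^{v^i}\!\!\int_0^{v^j}\frac{2V}{(V-s-s')^3}\,ds'\,ds\le2\gamma^3\beta_i\beta_j.$$

Adding these bounds gives $|e_l|\le4\gamma^3(\sigma_l+\bar\sigma)$. For any nonnegative, nondecreasing convex function $\Gamma$ on $[0,\infty)$, Jensen's inequality then gives

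$$\sum_l\beta_l\Gamma(|e_l|)\le\sum_l\beta_l\Gamma(8\gamma^3\sigma_l).\tag{8}$$

Let $\mathcal G$ be the event $\{Z\ge1/2\}$ if $k\ge16$, and the empty event otherwise. Chernoff's bound gives $P(Z<1/2)\le e^{-k/8}$, so $P(\mathcal G^c)\le Ce^{-k/8}$. On $\mathcal G$ we have $\gamma\le2$ and $\beta_l\le2v^l$. Since $v^l$ is independent of $\sigma_l$ and $\sum_lEv^l\le2$,

$$E\Big[1_{\mathcal G}\sum_l\beta_l\Gamma(|e_l|)\Big]\le4\max_lE\,\Gamma(64\sigma_l).\tag{9}$$

For all data, $V_{ij}\ge\epsilon/3$, so $\gamma\le13/\epsilon$. Also $\beta_l\le v^l/\epsilon$. Equation 8, independence and lemma 2 give $E\sum_l\beta_le_l^4\le C\epsilon^{-13}$. By Cauchy–Schwarz,

$$E\Big[1_{\mathcal G^c}\sum_l\beta_le_l^2\Big]\le Ce^{-k/16}\epsilon^{-13/2}=Ce^{-3k/100}.$$

Combine this with (9) and lemma 2, first for $\Gamma(x)=x^2$ and then for $\Gamma(x)=(x-1)_+^2$:

$$E\sum_l\beta_le_l^2\le C/k^2,\qquad E\sum_l\beta_l(|e_l|-1)_+^2\le Ce^{-ck}.\tag{10}$$

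By (7), the negative weights have total magnitude at most $\epsilon+\sum_l\beta_l(|e_l|-1)_+$. Removing them and renormalizing changes the estimate by at most that amount. So $\|\hat J_F-\hat J_S\|_2\le Ce^{-ck}$, which proves the bias bound.

Finally, equation 7 and the definition of $v^l$ give

$$\Big|\hat J_S-\sum_l\beta_lR^l\Big|\le\epsilon+\sum_l\beta_l|e_l|,\qquad \Big|\sum_l\beta_lR^l-\hat J_N\Big|\le\frac\epsilon V\le2\epsilon+1\{Z<\tfrac12\}.$$

With (10), these give $\|\hat J_S-\hat J_N\|_2\le C/k$. ∎

### A.3 Proof of Theorem 2

We may assume $k$ is large enough that $S\ge1$. Let $\mathcal F_i$ record the first $i$ trials and the choice of $\pi^{i+1}$, and now write $E_i$ for expectation given $\mathcal F_i$. Define

$$M_i=\sum_{l\le i}E_{l-1}\omega^l=1-\sum_hW(h)\rho_i(h).$$

Then $M_n=1$, and likewise $\sum_iE_{i-1}[\omega^iR^i]=J$.

**The excess is a martingale.** Fix a stopping time $\tau$ and write $\rho=\rho_\tau$ and $\eta=\eta_\tau$. Telescoping first over trials and then over prefix lengths gives

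$$\kappa:=\sum_{j>\tau}E_{j-1}K_\tau^j=\sum_{f,x}W(fx)\rho(f)\eta(fx)=\rho(\emptyset)-1+M_\tau\le M_\tau.$$

Put $\xi_i=k\omega^i$ for $i\le\tau$ and $\xi_i=-kK_\tau^i$ for $i>\tau$. It follows that

$$kD_\tau=\sum_i(\xi_i-E_{i-1}\xi_i).\tag{11}$$

In particular $ED_\tau=0$, and both $D_{\tau_s}$ and $D_{\tau_{s+1}}$ have conditional mean $Z_{\tau_s}-M_{\tau_s}$ given $\mathcal F_{\tau_s}$. The last sum in (3) therefore has mean zero, and

$$E\tilde J-J=-E\big[D_{\tau_0}(B_n-J)\big].\tag{12}$$

**Moments of the excess.** Let $\Lambda$ be the sum of $\eta$ along a prefix, and put

$$I=\sum_{f,x}W(fx)\rho(f)\eta(fx)e^{\Lambda(fx)/2},\qquad Q_t=\sum_{f_t}W(f_t)\rho(f_t)\big(e^{\Lambda(f_t)/2}-1\big).$$

We have $\rho(fx)=\rho(f)(1-\eta(fx))$ and $e^{\Lambda(fx)/2}-e^{\Lambda(f)/2}\le\frac12\eta(fx)e^{\Lambda(fx)/2}$. Summing the increments of $Q_t$ gives $0\le Q_T\le\kappa-I/2$. Hence $I\le2\kappa$.

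The partial sums of $kK_\tau^j$ are at most $\Lambda$, so

$$e^{kK_\tau^j/2}-1\le\frac k2\sum_t\omega_j(f^j_{t-1})\,\eta(g^j_t)\,e^{\Lambda(g^j_t)/2}.$$

The conditional means of the right side sum over $j>\tau$ to $kI/2\le k\kappa$.

For $|\theta|\le1/2$, we have $\psi(|\theta|x)\le4\theta^2(e^{x/2}-1)$ when $x\ge0$, and $\psi(|\theta|x)\le\theta^2x$ when $x\in[0,1]$. Therefore $\sum_iE_{i-1}\psi(|\theta\xi_i|)\le5\theta^2kM_\tau$. The exponential supermartingale for (11), and the bound $\psi(x)\ge x^2/2$ for $x\ge0$, give

$$E\exp(\theta kD_\tau-5\theta^2kM_\tau)\le1,\qquad ED_\tau^2\le10EM_\tau/k.\tag{13}$$

For $s<S$ we have $Z_{\tau_s}\le2z_s$, and $M_n=1\le2z_S$. So $EM_{\tau_s}\le2z_s$ for all $s$.

**The remaining bias.** Let $Y=\sum_i\omega^i(R^i-J)$. As in (1),

$$B_n-J=Y+(1-Z_n)(B_n-J).$$

Both $Y$ and $Z_n-1$ are final values of mean-zero martingales whose increments and total conditional variance are at most $1/k$. The fourth moment of a martingale is at most a constant times the expected square of its total conditional variance plus the expected fourth power of its largest increment [Hall and Heyde, 1980]. Thus $Y$, $Z_n-1$ and $B_n-J$ all have $L^4$ norm at most $C/\sqrt k$, and $\|B_n-J-Y\|_2\le C/k$.

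Orthogonality of martingale increments in (11) gives

$$|E[D_{\tau_0}Y]|\le k^{-2}E\sum_i|\xi_i|\le2EM_{\tau_0}/k\le4z_0/k.$$

By (12) and (13),

$$|E\tilde J-J|\le\frac{4z_0}k+\frac Ck\sqrt{\frac{z_0}k}\le\frac{C\log k}{k^2}.$$

**Negative weights are rare.** Since $e^{-x}\le1-x/2$ on $[0,1]$, the process $\exp(kM_i/2-kZ_i)$ is a supermartingale. Hence $P(M_{\tau_s}>6z_s)\le e^{-kz_s}$, trivially so for $s=S$. Put $\delta_s=2^{-s/2}/20$ and take $\theta=\pm\delta_s/60$ in (13):

$$P(|D_{\tau_s}|>\delta_sz_s)\le e^{-kz_s}+2e^{-\delta_s^2kz_s/120}\le3k^{-cC_0}.$$

For large $C_0$, none of these $O(\log k)$ events occurs, except with probability $k^{-4}$. In that case $Z_n\ge1/2$, so $Z_{\tau_s}\ge z_s$ for $s<S$. The weight of trial $l$ in (3) is then at least

$$\omega^l\Big(1-\delta_0-\sum_s(2\delta_{s+1}+\delta_s)\Big)\ge\omega^l/2.$$

Finally, equation 3 gives $|\tilde J-B_n|\le2\sum_s|D_{\tau_s}|$, whose $L^2$ norm is at most $C/\sqrt k$ by (13). Replacing $\tilde J$ by $B_n$ on an event of probability at most $k^{-4}$ changes its mean by at most $Ck^{-5/2}$. The same bound gives $\|\hat J_A-J\|_2\le C/\sqrt k$. ∎
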